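# A short convergence proof for a self-adaptive Tseng-type algorithm for split variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yao, Shahzad, Postolache and Yao introduced a self-adaptive Tseng-type algorithm for a split problem with two pseudomonotone operators and two Lipschitz pseudocontractions in Hilbert spaces. We give a short, self-contained proof of its strong convergence. As they do, we assume that a solution exists and that the pseudomonotone operators are demiclosed at zero. Our parameter conditions are slightly weaker than theirs. The four inner steps are instances of one formula, so one estimate and one weak limit argument cover them all, and no lemma on real sequences is needed. For the pseudomonotone operators, the Lipschitz inequality is assumed whenever one of the two points is feasible, which is the form used in the original proof. An example shows that convergence can fail if it is assumed only when both points are feasible.

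*2010 Mathematics Subject Classification.* 47J25, 47J20, 65K10.

*Key words and phrases.* split problem, Tseng's method, Ishikawa iteration, pseudomonotone operator, strong convergence.

## 1. INTRODUCTION

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality for an operator $B:H\to H$ asks for $p\in K$ with

$$\langle B(p),u-p\rangle\ge 0,\quad\forall u\in K.\tag{1.1}$$

We write $\operatorname{Sol}(K,B)$ for the set of such points.

**Definition 1.1.** The operator $B$ is called

- *monotone* if $\langle B(x)-B(y),x-y\rangle\ge0$ for all $x,y\in H$;
- *pseudomonotone* if $\langle B(y),x-y\rangle\ge0$ implies $\langle B(x),x-y\rangle\ge0$ for all $x,y\in H$;
- *demiclosed at zero* if $x^k\rightharpoonup p$ (weak convergence) and $\liminf_k\|B(x^k)\|=0$ imply $B(p)=0$;
- *$\kappa$-Lipschitz relative to $K$*, where $\kappa>0$, if

$$\|B(x)-B(y)\|\le\kappa\|x-y\|,\quad\forall x\in H,\ y\in K.\tag{1.2}$$

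Korpelevich's extragradient method [9] for (1.1) uses two projections per iteration. Tseng [15] replaced the second by an explicit correction. For pseudomonotone operators in Hilbert spaces, these methods were analysed by Vuong [16] and by Boţ, Csetnek and Vuong [2], respectively. Fixed points of Lipschitz pseudocontractions are approximated by another two-stage scheme, due to Ishikawa [8]. Moudafi's viscosity method [11] is a standard way of obtaining strong convergence.

Yao, Shahzad, Postolache and Yao [18] combined these techniques to find a point of

$$\Gamma=\{x\in\operatorname{Fix}(f)\cap\operatorname{Sol}(C,\phi):\ Ax\in\operatorname{Fix}(g)\cap\operatorname{Sol}(Q,\varphi)\},\tag{1.3}$$

where $f,g$ are Lipschitz pseudocontractions, $\phi,\varphi$ are pseudomonotone and $A$ is bounded and linear. This problem contains the split fixed point problem [6] and the split variational inequality [5]. Their Theorem 3.1 gives strong convergence when $\Gamma\ne\emptyset$, the operators $\phi,\varphi$ are Lipschitz and demiclosed at zero, and the parameters satisfy suitable control conditions.

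The Lipschitz hypothesis needs a comment. In [18] it is worded as Lipschitz continuity "on $C$" and "on $Q$". However, Definition 1.1 there quantifies over the whole space, and Remark 3.1(ii) there applies the inequality to pairs of which only one point need be feasible. We therefore assume (1.2), which covers both of these forms. If the wording is read as restricting both points, the statement is false, as the Appendix shows.

The proof in [18] runs through displays (3.18)–(3.63) and quotes four lemmas: an estimate for Ishikawa's step, Minty's lemma [7], a demiclosedness principle [19] and Xu's lemma [17]. We know of no other published proof. The closest alternative is to analyse the Ishikawa and Tseng steps separately, combine them by the results of Cegielski, Reich and Zalas [3, 4] on products and Landweber transforms, and finish with the viscosity theorem of Aoyama and Kohsaka [1] or the sequence lemma of Saejung and Yotkaew [12]. That route moves most of the work into the cited results.

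Our proof takes for granted only elementary Hilbert space facts and Banach's contraction principle. Two observations shorten it.

1. **Ishikawa's step and Tseng's step are two cases of one formula.** A single estimate controls each of the four inner steps by its projection residual, and a single lemma passes from these residuals to weak limits. No separate theory of pseudocontractions is needed.
2. **Only the indices of slow progress matter.** At the indices where the squared error fails to drop by a fixed multiple of the viscosity parameter, the residuals tend to zero and the error is asymptotically small. At all other indices the error decreases. This replaces Xu's lemma, and it avoids the customary split into a monotone and a nonmonotone case.

Several ingredients are borrowed. The identity in Lemma 2.1 underlies the hybrid proximal extragradient method of Solodov and Svaiter [13], which is known to include Tseng's method; see [14, Lemma 2.9 and Section 6]. The Tseng case of that lemma is essentially [2, Proposition 3.1], and the constant in the other case is Ishikawa's [8]. The perturbation in Lemma 2.2 is Vuong's [16], also used in [2, 18]. Going back to the last exceptional index is Maingé's device [10], which we apply with a shifted threshold. The stepsize bound, the expansion involving $A^*$ and the boundedness argument are standard and also appear in [18].

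## 2. PRELIMINARIES

The projection $y=\operatorname{proj}_K[x]$ is nonexpansive in $x$ and satisfies

$$\langle x-y,y-u\rangle\ge0,\quad\forall u\in K.\tag{2.4}$$

In this section $B:H\to H$ is pseudomonotone and satisfies (1.2). We then have Minty's description of the solution set (cf. [7]):

$$\operatorname{Sol}(K,B)=\{p\in K:\ \langle B(u),u-p\rangle\ge0,\ \forall u\in K\}.\tag{2.5}$$

Indeed, "$\subset$" follows from pseudomonotonicity. For "$\supset$", replace $u$ by $p+t(u-p)$, divide by $t$ and let $t\downarrow0$. In particular, $\operatorname{Sol}(K,B)$ is closed and convex.

A map $f:H\to H$ is *pseudocontractive* if

$$\|f(x)-f(y)\|^2\le\|x-y\|^2+\|(I-f)x-(I-f)y\|^2,\quad\forall x,y\in H.$$

Expanding the square shows that this means that $I-f$ is monotone. Also, $\operatorname{Fix}(f)=\operatorname{Sol}(H,I-f)$. Thus all four constraints in (1.3) are of type (1.1).

**Lemma 2.1.** *Let $x\in H$, $s>0$, $\theta\in[0,1]$ and $b\ge0$, with $b=0$ unless $K=H$. Put*

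$$y=\operatorname{proj}_K[x-sB(x)],\qquad e=s[B(x)-B(y)]-b(x-y),\qquad x^+=(1-\theta)x+\theta(y+e).\tag{2.6}$$

*If $\|e\|\le\rho\|x-y\|$, then for every $p\in\operatorname{Sol}(K,B)$,*

$$\|x^+-p\|^2\le\|x-p\|^2-\theta(1-\rho^2-2b)\|x-y\|^2.$$

*Proof.* Write

$$x-y-e=[x-sB(x)-y]+sB(y)+b(x-y).$$

By (2.4) and (2.5), the first two terms have nonnegative inner product with $y-p$. If $b>0$, then $K=H$ and $x-y=sB(x)$. In that case (2.5) gives $\langle x-y,x-p\rangle\ge0$, that is, $\langle x-y,y-p\rangle\ge-\|x-y\|^2$. So in every case $\langle x-y-e,y-p\rangle\ge-b\|x-y\|^2$. Expanding both squares about $y-p$, we get

$$\|x-p\|^2-\|y+e-p\|^2=\|x-y\|^2-\|e\|^2+2\langle x-y-e,y-p\rangle\ge(1-\rho^2-2b)\|x-y\|^2.$$

The convexity of $\|\cdot-p\|^2$ finishes the proof. $\square$

**Lemma 2.2.** *Suppose in addition that $B$ is monotone or demiclosed at zero. Let $y^k=\operatorname{proj}_K[x^k-s_kB(x^k)]$ with $\inf_k s_k>0$. If $x^k\rightharpoonup p$ and $x^k-y^k\to0$, then $p\in\operatorname{Sol}(K,B)$.*

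*Proof.* Since $y^k\rightharpoonup p$, we have $p\in K$. By (1.2), $\{B(x^k)\}$ is bounded. Fix $u\in K$. By (2.5), it suffices to show that $\langle B(u),u-p\rangle\ge0$. From (2.4),

$$\langle B(x^k),x^k-u\rangle\le\nu_k:=\big\langle x^k-y^k,\ B(x^k)+s_k^{-1}(y^k-u)\big\rangle\to0.$$

If $B$ is monotone, then $\langle B(u),x^k-u\rangle\le\nu_k$, and we let $k\to\infty$.

Now let $B$ be demiclosed at zero. If $B(p)=0$, then $p$ solves (1.1). Otherwise $\liminf_k\|B(x^k)\|>0$. The points $\tilde u^k=u+\nu_kB(x^k)/\|B(x^k)\|^2$ are then defined for large $k$, converge to $u$, and satisfy $\langle B(x^k),\tilde u^k-x^k\rangle\ge0$. Pseudomonotonicity gives $\langle B(\tilde u^k),\tilde u^k-x^k\rangle\ge0$. Since $B(\tilde u^k)\to B(u)$ by (1.2), we may again let $k\to\infty$. $\square$

## 3. MAIN RESULTS

We keep the notation of [18]. The data are as follows.

- $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.
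- $f:H_1\to H_1$ and $g:H_2\to H_2$ are pseudocontractive and Lipschitz, with constants $L_1$ and $L_2$.
- $\phi:H_1\to H_1$ and $\varphi:H_2\to H_2$ are pseudomonotone and demiclosed at zero. The latter property is (adc1) and (adc2) of [18].
- $\phi$ is $\kappa_1$-Lipschitz relative to $C$, and $\varphi$ is $\kappa_2$-Lipschitz relative to $Q$.
- $F:C\to C$ is a contraction with constant $\alpha\in[0,1)$.

Fix $\delta,\lambda\in(0,1]$, $\omega,\mu\in(0,1)$ and $\hat\varepsilon>0$ with $\hat\varepsilon\|A\|^2\le1$.

**Algorithm 3.1** ([18]). Start from $x^0\in C$ and $\eta_0,\zeta_0>0$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Compute

$$\begin{aligned}
\hat v^k&=(1-\alpha_k)x^k+\alpha_kf(x^k), & v^k&=(1-\mu_k)x^k+\mu_kf(\hat v^k),\\
y^k&=\operatorname{proj}_C[v^k-\eta_k\phi(v^k)], & u^k&=(1-\delta)v^k+\delta y^k+\delta\eta_k[\phi(v^k)-\phi(y^k)],\\
w^k&=\operatorname{proj}_Q[Au^k-\zeta_k\varphi(Au^k)],\quad & t^k&=(1-\lambda)Au^k+\lambda w^k+\lambda\zeta_k[\varphi(Au^k)-\varphi(w^k)],\\
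\hat q^k&=(1-\sigma_k)t^k+\sigma_kg(t^k), & q^k&=(1-\tau_k)t^k+\tau_kg(\hat q^k).
\end{aligned}$$

*Step 2.* Put

$$z^k=\operatorname{proj}_C[u^k+\hat\varepsilon A^*(q^k-Au^k)],\qquad x^{k+1}=\beta_kF(x^k)+(1-\beta_k)z^k.$$

*Step 3.* Reading a fraction with zero denominator as $+\infty$, put

$$\eta_{k+1}=\min\Big\{\eta_k,\frac{\omega\|y^k-v^k\|}{\|\phi(y^k)-\phi(v^k)\|}\Big\},\qquad
\zeta_{k+1}=\min\Big\{\zeta_k,\frac{\mu\|w^k-Au^k\|}{\|\varphi(w^k)-\varphi(Au^k)\|}\Big\}.$$

The control sequences satisfy

(C1) $\beta_k\in(0,1)$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$;

(C2) $0<\hat\mu\le\mu_k\le\alpha_k\le\overline\alpha<1/\big(1+\sqrt{1+L_1^2}\big)$ for all $k$;

(C3) $0<\hat\tau\le\tau_k\le\sigma_k\le\overline\sigma<1/\big(1+\sqrt{1+L_2^2}\big)$ for all $k$.

These conditions include all the parameters admitted in [18]. They also allow $\mu_k=\alpha_k$, $\tau_k=\sigma_k$, $\delta=\lambda=1$ and $\hat\varepsilon\|A\|^2=1$.

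**Remark 3.1.** Every $x^k$ lies in $C$, by convexity. The sequence $\{\eta_k\}$ is nonincreasing, and $\eta_k\ge\min\{\eta_0,\omega/\kappa_1\}$ by (1.2), because $y^k\in C$. Hence it has a positive limit and $\eta_k/\eta_{k+1}\to1$. The same holds for $\{\zeta_k\}$.

We measure the total residual by

$$r_k=\|x^k-\hat v^k\|^2+\|v^k-y^k\|^2+\hat\varepsilon\big(\|Au^k-w^k\|^2+\|t^k-\hat q^k\|^2\big).$$

**Lemma 3.3.** (i) *There are $c>0$ and $N$ such that $\|z^k-p\|^2\le\|x^k-p\|^2-cr_k$ for all $p\in\Gamma$ and $k\ge N$.*

(ii) *If $r_k\to0$ along an infinite set $J$ of indices, then $z^k-x^k\to0$ along $J$, and every weak subsequential limit of $\{x^k\}_{k\in J}$ lies in $\Gamma$.*

*Proof.* Each line of Step 1 is an instance of (2.6):

| $(K,B)$ | $(x,y,x^+)$ | $s$ | $b$ | $\theta$ | $\rho$ |
|---|---|---|---|---|---|
| $(H_1,I-f)$ | $(x^k,\hat v^k,v^k)$ | $\alpha_k$ | $\alpha_k$ | $\mu_k/\alpha_k$ | $\alpha_kL_1$ |
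| $(C,\phi)$ | $(v^k,y^k,u^k)$ | $\eta_k$ | $0$ | $\delta$ | $\omega\eta_k/\eta_{k+1}$ |
| $(Q,\varphi)$ | $(Au^k,w^k,t^k)$ | $\zeta_k$ | $0$ | $\lambda$ | $\mu\zeta_k/\zeta_{k+1}$ |
| $(H_2,I-g)$ | $(t^k,\hat q^k,q^k)$ | $\sigma_k$ | $\sigma_k$ | $\tau_k/\sigma_k$ | $\sigma_kL_2$ |

The middle rows are read off from Steps 1 and 3. In the first row $e=\alpha_k[f(\hat v^k)-f(x^k)]$, so $y+e=(1-\alpha_k)x^k+\alpha_kf(\hat v^k)$ and $x^+=v^k$. The last row is checked in the same way.

In the middle rows, $1-\rho^2-2b$ tends to $1-\omega^2$ and $1-\mu^2$, by Remark 3.1. In the outer rows it has a positive lower bound by (C2) and (C3), since $1/(1+\sqrt{1+L^2})$ is the positive root of $1-L^2s^2-2s$. In all rows, $\theta\le 1$ is bounded away from zero. So there are $c>0$ and $N$ such that $\theta(1-\rho^2-2b)\ge c$ in every row for $k\ge N$.

(i) Since $p\in C$ and $\hat\varepsilon\|A\|^2\le1$,

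$$\begin{aligned}
\|z^k-p\|^2&\le\|u^k-p\|^2+2\hat\varepsilon\langle Au^k-Ap,q^k-Au^k\rangle+\hat\varepsilon\|q^k-Au^k\|^2\\
&=\|u^k-p\|^2+\hat\varepsilon\big(\|q^k-Ap\|^2-\|Au^k-Ap\|^2\big).
\end{aligned}$$

Bound the first term by Lemma 2.1 for rows 1 and 2, with the solution $p$. Bound the bracket by Lemma 2.1 for rows 3 and 4, with the solution $Ap$. The sum of these bounds is (i).

(ii) For $k\ge N$, every row has $\rho<1$ and hence $\|x^+-x\|\le2\|x-y\|$. Along $J$, therefore, $v^k-x^k$, $u^k-v^k$, $t^k-Au^k$ and $q^k-t^k$ all tend to zero. As $x^k\in C$,

$$\|z^k-x^k\|\le\|u^k-x^k\|+\hat\varepsilon\|A\|\,\|q^k-Au^k\|\to0.$$

If $x^k\rightharpoonup p$ along an infinite subset of $J$, then along that subset $v^k\rightharpoonup p$, $Au^k\rightharpoonup Ap$ and $t^k\rightharpoonup Ap$. In each row $s$ is bounded away from zero, so Lemma 2.2 applies to all four rows and gives $p\in\Gamma$. $\square$

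**Theorem 3.1** (cf. [18, Theorem 3.1]). *Let the assumptions of this section hold, including the Lipschitz condition (1.2) for $(C,\phi)$ and $(Q,\varphi)$, and let $\Gamma\ne\emptyset$. Then the iterates $x^k$ of Algorithm 3.1 converge in norm to the unique point $\hat x$ with $\hat x=\operatorname{proj}_\Gamma F(\hat x)$.*

*Proof.* By (2.5), $\Gamma$ is closed and convex. So $\operatorname{proj}_\Gamma F$ is a contraction of $C$ and has a unique fixed point $\hat x$. For $k\ge N$, Lemma 3.3(i) gives $\|z^k-\hat x\|\le\|x^k-\hat x\|$, whence

$$\|x^{k+1}-\hat x\|\le[1-(1-\alpha)\beta_k]\|x^k-\hat x\|+\beta_k\|F(\hat x)-\hat x\|\le\max\Big\{\|x^k-\hat x\|,\frac{\|F(\hat x)-\hat x\|}{1-\alpha}\Big\}.$$

Thus $\{x^k\}$, $\{z^k\}$ and $\{F(x^k)\}$ are bounded, and so are

$$d_k=\|x^k-\hat x\|^2\quad\text{and}\quad h_k=\langle F(x^k)-z^k,\,x^{k+1}-\hat x\rangle.$$

Squaring $z^k-\hat x=(x^{k+1}-\hat x)-\beta_k(F(x^k)-z^k)$ gives $\|z^k-\hat x\|^2\ge d_{k+1}-2\beta_kh_k$. By Lemma 3.3(i),

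$$d_{k+1}\le d_k-cr_k+2\beta_kh_k,\quad k\ge N.\tag{3.7}$$

Fix $\gamma>0$ and let

$$J=\{k\ge N:\ d_{k+1}>d_k-2\gamma\beta_k\}.$$

This set is infinite, because $d_k\ge0$ and $\sum_k\beta_k=\infty$. For $k\in J$, (3.7) yields $0\le cr_k<2\beta_k(h_k+\gamma)$. Hence $h_k>-\gamma$ on $J$, and $r_k\to0$ along $J$.

By Lemma 3.3(ii) and $\beta_k\to0$, both $z^k-x^k$ and $x^{k+1}-x^k$ tend to zero along $J$. So, along $J$,

$$-\gamma<h_k=\langle F(x^k)-x^k,x^k-\hat x\rangle+o(1)\le-(1-\alpha)d_k+\langle F(\hat x)-\hat x,x^k-\hat x\rangle+o(1).$$

The last inner product has upper limit at most $0$ along $J$. Indeed, every weak subsequential limit $p$ of the bounded sequence $\{x^k\}_{k\in J}$ lies in $\Gamma$, and then $\langle F(\hat x)-\hat x,p-\hat x\rangle\le0$ by (2.4). Consequently,

$$\limsup_{k\in J}d_{k+1}=\limsup_{k\in J}d_k\le\frac{\gamma}{1-\alpha}.$$

Finally, for $k\ge\min J$, let $j(k)$ be the largest element of $J$ not exceeding $k$. Then $j(k)\to\infty$. Moreover $d_{k+1}\le d_{j(k)+1}$, since $d_{i+1}\le d_i$ for every $i\ge N$ outside $J$. Therefore $\limsup_{k\to\infty}d_k\le\gamma/(1-\alpha)$. As $\gamma>0$ was arbitrary, $x^k\to\hat x$. $\square$

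The two corollaries of [18] follow as well. In each we keep the assumptions of this section on the operators and parameters that remain.

**Corollary 3.1.** *Let $\Gamma_1=\{x\in C\cap\operatorname{Fix}(f):Ax\in\operatorname{Fix}(g)\}$ be nonempty. Replace the middle two lines of Step 1 by $u^k=v^k$ and $t^k=Au^k$, and omit Step 3. Then $x^k$ converges in norm to the fixed point of $\operatorname{proj}_{\Gamma_1}F$.*

*Proof.* Delete rows 2 and 3 of the table and their terms in $r_k$. Weak subsequential limits of $\{x^k\}$ still lie in $C$, because $x^k\in C$. The rest of the argument is unchanged. $\square$

**Corollary 3.2.** *Let $\Gamma_2=\{x\in\operatorname{Sol}(C,\phi):Ax\in\operatorname{Sol}(Q,\varphi)\}$ be nonempty. Replace the first and last lines of Step 1 by $v^k=x^k$ and $q^k=t^k$. Then $x^k$ converges in norm to the fixed point of $\operatorname{proj}_{\Gamma_2}F$.*

*Proof.* Take $f$ and $g$ to be the identity maps in Theorem 3.1. $\square$

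## APPENDIX

It is noted in [2, Remark 3.3] that the analysis of Tseng's method uses Lipschitz continuity beyond the feasible set, because the iterates may be infeasible. The following example shows that (1.2) cannot be replaced in Theorem 3.1 by Lipschitz continuity of the restrictions $\phi|_C$ and $\varphi|_Q$. It is not used in the proof.

**Example 3.1.** Take $H_1=H_2=C=\mathbb R$, $Q=[0,1]$, $A=f=g=I$, $\phi=F=0$ and $\varphi(x)=x^3$. Then $\varphi$ is monotone and continuous, hence demiclosed at zero, and $\varphi|_Q$ is $3$-Lipschitz. Also $\Gamma=\{0\}$. The parameters

$$L_1=L_2=2,\quad \alpha_k=\sigma_k=\tfrac14,\quad\mu_k=\tau_k=\tfrac18,\quad\delta=\lambda=\omega=\mu=\hat\varepsilon=\tfrac12,\quad\beta_k=\tfrac1{k+2}$$

meet all the requirements of [18]. Start from $x^0=\eta_0=1$ and $\zeta_0=128$, and put $m_k=\zeta_k(x^k)^2$.

Suppose that $x^k>0$ and $m_k\ge128$, as is true for $k=0$. Then

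$$u^k=x^k,\qquad w^k=\operatorname{proj}_Q[(1-m_k)x^k]=0,\qquad q^k=t^k=\frac{1+m_k}{2}\,x^k.$$

Hence

$$x^{k+1}=(1-\beta_k)\frac{3+m_k}{4}\,x^k\ge16x^k,\qquad\zeta_{k+1}=\frac1{2(x^k)^2},\qquad m_{k+1}=\frac12\Big(\frac{x^{k+1}}{x^k}\Big)^2\ge128.$$

By induction, $x^k\ge16^k$ for all $k$, so the iterates diverge.

## REFERENCES

[1] Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014** (2014), Art. No. 17.

[2] Boţ, R. I.; Csetnek, E. R.; Vuong, P. T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. arXiv:1808.08084.

[3] Cegielski, A.; Reich, S.; Zalas, R. Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534.

[4] Cegielski, A.; Reich, S.; Zalas, R. Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450.

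[5] Censor, Y.; Gibali, A.; Reich, S. Algorithms for the split variational inequality problem. *Numer. Algorithms* **59** (2012), 301–323.

[6] Censor, Y.; Segal, A. The split common fixed point problem for directed operators. *J. Convex Anal.* **16** (2009), 587–600.

[7] Cottle, R. W.; Yao, J. C. Pseudomonotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **75** (1992), 281–295.

[8] Ishikawa, S. Fixed points by a new iteration method. *Proc. Amer. Math. Soc.* **44** (1974), 147–150.

[9] Korpelevich, G. M. An extragradient method for finding saddle points and for other problems. *Ekon. Mat. Metody* **12** (1976), 747–756.

[10] Maingé, P. E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

[11] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

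[12] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[13] Solodov, M. V.; Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999), 323–345.

[14] Svaiter, B. F. A class of Fejér convergent algorithms, approximate resolvents and the Hybrid Proximal-Extragradient method. arXiv:1204.1353.

[15] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[16] Vuong, P. T. On the weak convergence of the extragradient method for solving pseudomonotone variational inequalities. *J. Optim. Theory Appl.* **176** (2018), 399–409.

[17] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.

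[18] Yao, Y.; Shahzad, N.; Postolache, M.; Yao, J. C. Convergence of self-adaptive Tseng-type algorithms for split variational inequalities and fixed point problems. *Carpathian J. Math.* **40** (2024), no. 3, 753–768.

[19] Zhou, H. Strong convergence of an explicit iterative algorithm for continuous pseudocontractions in Banach spaces. *Nonlinear Anal.* **70** (2009), 4039–4046.
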